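# The Exact Complexity of Quantifier Alternation over Tree Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree shares are a model of fractional permissions for concurrent separation logic. Le, Hobor and Lin proved that their first-order theory with Boolean operators and right multiplication by constants is nonelementary. They asked for the complexity of its existential fragment, which they placed between NP and EXPTIME. We determine the complexity of every quantifier-alternation fragment of this theory. The existential fragment is PSPACE-complete. For each fixed $k\ge2$, the fragment with $k$ quantifier blocks is $k$-EXPTIME-complete, and the full theory is TOWER-complete. The upper bounds allow arbitrary tree constants and multipliers. The lower bounds need only one fixed multiplier, which may be any share other than the empty and the full share. We also show that, without multiplication, the $\Sigma_k$ fragment for $k\ge2$ is complete for level $k-1$ of the weak exponential hierarchy.

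## 1 Introduction

A proof about a concurrent program must record which threads may use which resources. Fractional permissions [1] do this by attaching a share to each resource. The tree shares of Dockins, Hobor and Appel [4] fill this role while respecting the disjointness property of separation logic. They have Boolean operators, which split and recombine permissions, and a multiplication $\bowtie$, which scales them [9]. A verifier that uses tree shares has to decide formulae over these operators.

Le, Hobor and Lin [10, 11] studied the Boolean algebra $\mathcal A$ of tree shares and its expansion $\mathcal C$ by the operators $x\mapsto x\bowtie\sigma$, one for each share $\sigma$. They established that:

- the first-order theory of $\mathcal A$, with arbitrary constants, is complete for $\mathsf{STA}(*,2^{n^{O(1)}},n)$, and its existential theory is NP-complete;
- the first-order theory of $\mathcal C$ is decidable but nonelementary;
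- the existential theory of $\mathcal C$ is NP-hard and in EXPTIME.

They left the last gap as an open problem. They also pointed out that formulae arising in verification have few quantifier alternations. Their nonelementary bound does not tell us how hard such formulae are.

**Contributions.** We refine their theorems on $\mathcal A$ and $\mathcal C$ to completeness results at every alternation level. Write $\mathcal C_\tau$ for the reduct of $\mathcal C$ that has the single multiplier $\tau$ and only the constants $\circ$ (empty) and $\bullet$ (full).

| Fragment | $\mathcal A$ | $\mathcal C$, and each $\mathcal C_\tau$ with $\tau\notin\{\circ,\bullet\}$ |
|---|---|---|
| $\Sigma_1$ | NP [11] | **PSPACE** |
| $\Sigma_k$, fixed $k\ge2$ | $\boldsymbol{\Sigma_{k-1}^{\mathrm{EXP}}}$ | **$k$-EXPTIME** |
| first-order | $\mathsf{STA}(*,2^{n^{O(1)}},n)$ [11] | **TOWER** |

Every entry is a completeness result. For $\mathcal C$ itself, the TOWER entry can be extracted from earlier work. What is new in that entry is that any one nontrivial multiplier suffices.

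- **§3.** We classify the alternation fragments of $\mathcal A$ by a short argument with standard tools.
- **§4.** We state our main theorem, on $\mathcal C$, and prove its upper bounds. A satisfiable quantifier-free formula turns out to have a solution of linear height, which lowers the EXPTIME bound to PSPACE. We then show that equations with one multiplier can express negation and the branching of the tree. This gives PSPACE-hardness and settles the open problem.
- **§5.** We prove $k$-EXPTIME-hardness for $k\ge2$. In particular, one alternation already requires doubly exponential time.

Definitions and related work are in §2, and §6 concludes.

## 2 Preliminaries

### 2.1 Complexity preliminaries

Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(n^{O(1)})$. For $m\ge1$, the class $(m+1)$-EXPTIME equals alternating space $\exp_m(n^{O(1)})$ [2].

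The class $\Sigma_k^{\mathrm{EXP}}$ is alternating time $2^{n^{O(1)}}$ with $k$ phases, the first of them existential. The class $\mathsf{STA}(*,2^{n^{O(1)}},n)$ allows $n$ alternations instead. TOWER [15] is deterministic time $\exp_{p(n)}(1)$ for elementary functions $p$. We use polynomial-time many-one reductions, except that TOWER-completeness refers to elementary reductions.

A formula is $\Sigma_k$ (respectively $\Pi_k$) if the usual prenexing rules give it at most $k$ quantifier blocks, starting with $\exists$ (respectively $\forall$). Quantifier-free formulae are $\Pi_0$. A Boolean combination of $\Pi_{k-1}$ formulae is both $\Sigma_k$ and $\Pi_k$. The size of a formula is its number of symbols, where a tree constant contributes its number of nodes.

### 2.2 Overview of tree shares

A *share* is a finite full binary tree with black ($\bullet$) and white ($\circ$) leaves, in which sibling leaves never have the same colour. Let $\mathbb T$ be the set of shares. We name nodes by binary words. For a share $a$, let $B(a)$ be its set of black leaves, and let $h(a)$ be its height. The shares $\circ$ and $\bullet$ are *trivial*, and all others are *mixed*.

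The *cylinder* $[w]$ is the set of infinite binary sequences with prefix $w$. We identify $a$ with $\bigcup_{w\in B(a)}[w]$. Shares are then exactly the clopen subsets of $\{0,1\}^\omega$, and $B(a)$ consists of the prefix-minimal words $w$ with $[w]\subseteq a$. The operators $\sqcup,\sqcap,\bar{\cdot}$ are union, intersection and complement. We write $\sqsubseteq$ for inclusion and $\triangle$ for symmetric difference.

The *residual* of $a$ at a word $w$ is $a|_w=\{\alpha:w\alpha\in a\}$. Residuals of tuples are taken componentwise. Residuals at finitely many prefix-incomparable words can be prescribed independently.

Multiplication grafts a copy of $\sigma$ onto each black leaf:
$$a\bowtie\sigma=\{w\alpha: w\in B(a),\ \alpha\in\sigma\}.$$
Our structures are
$$\mathcal A=\langle\mathbb T,\sqcup,\sqcap,\bar\cdot\rangle,\qquad
\mathcal C=\langle\mathbb T,\sqcup,\sqcap,\bar\cdot,(\bowtie_\sigma)_{\sigma\in\mathbb T}\rangle,\qquad
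\mathcal C_\tau=\langle\mathbb T,\sqcup,\sqcap,\bar\cdot,\circ,\bullet,\bowtie_\tau\rangle,$$
where $\bowtie_\sigma(x)=x\bowtie\sigma$. Formulae over $\mathcal A$ and $\mathcal C$ may contain arbitrary share constants. In $\mathcal C_\tau$, the symbol $\tau$ abbreviates $\bullet\bowtie\tau$.

The following facts are immediate from the definitions.

- **(T1)** Residuals commute with the Boolean operators. If $a\ne\bullet$ and $b\in\{0,1\}$, then $(a\bowtie\sigma)|_b=a|_b\bowtie\sigma$.
- **(T2)** If $a$ is mixed and $w\ne\epsilon$, then $h(a|_w)<h(a)$.
- **(T3)** If $a\sqsubseteq u$, then $B(a)=\{wv:w\in B(u),\ v\in B(a|_w)\}$. Hence $(a\bowtie\sigma)|_w=a|_w\bowtie\sigma$ for $w\in B(u)$.
- **(T4)** If $a|_w$ is mixed, then $v\in B(a|_w)$ iff $wv\in B(a)$.
- **(T5)** A finite set of prefix-incomparable words, no two of them siblings, is the set of black leaves of a share.

### 2.3 Previous results and related techniques

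The complexity of the theory of Boolean algebras was determined by Kozen [7], and its bounded-alternation subclasses were studied by Grädel [5]. Section 3 gives exact levels for the atomless algebra $\mathcal A$ with constants. It treats disequations as Marriott and Odersky do [14].

Decidability of $\mathcal C$ comes from a tree-automatic presentation [10], and [11] notes the resulting cost of one exponential per alternation. Our $k$-EXPTIME upper bound makes this precise using the classical constructions on tree automata [18]. The PSPACE bound needs a further observation: the only cycles in our automata are self-loops, as in partially ordered word automata [16]. For purely additive equations, a height bound on solutions was given in [8].

Wang and Wang [19] show that $\Sigma_k$ model checking over tree-automatic structures is $k$-EXPTIME-complete when the presentation is part of the input. Their hard presentations are built for the reduction, so the result gives no lower bound for a prescribed structure such as $\mathcal C$.

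Our lower bound uses the tiling games of Chlebus [3] and the nested counters of Stockmeyer [17]. The counters store their carries, as they also do in [19]. The work specific to tree shares is to express these objects with one arbitrary multiplier and without spending an extra quantifier block.

## 3 Complexity of the Boolean structure $\mathcal A$

**Theorem 1.** *For each fixed $k\ge2$, the $\Sigma_k$-theory of $\mathcal A$ is $\Sigma_{k-1}^{\mathrm{EXP}}$-complete. Membership allows arbitrary constants, and hardness needs only $\circ$ and $\bullet$.*

For hardness we use the following result.

**Proposition 1** ([12, 13]; see [6, Theorem 9]). *Fix $l\ge1$. Consider sentences $\exists\vec f_1\forall\vec f_2\cdots Q_l\vec f_l\,Q_{l+1}\vec p.\ \beta$ whose blocks alternate, where the $\vec f_i$ range over Boolean functions, $\vec p$ ranges over truth values, and $\beta$ is quantifier-free. Their truth problem is $\Sigma_l^{\mathrm{EXP}}$-complete.*

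We will twice need the $\Pi_1$ formula
$$\mathrm{Ind}(u;a_1,\dots,a_r):=\forall b_1,\dots,b_r\in\{\circ,\bullet\}.\ \ u\sqcap(a_1\triangle b_1)\sqcap\dots\sqcap(a_r\triangle b_r)\ne\circ .$$
It says that all $2^r$ minterms of $a_1,\dots,a_r$ meet $u$.

**Proof of Theorem 1.** *Upper bound.* Take a sentence of size $n$. Overlay the trees of its constants, and let $P$ be the set of leaves of the result, so that $|P|\le n$. The *type* of a tuple of $r$ shares is the set of pairs $(w,\mu)\in P\times\{0,1\}^r$ such that minterm $\mu$ of the tuple meets $[w]$.

A term has a Boolean value at each pair. It equals $\circ$ iff its value is $0$ throughout the type. A nonempty share can be cut into any finite number of nonempty shares. Hence the types of the extensions of a tuple of type $S$ are exactly the sets that project onto $S$.

An alternating machine chooses types for the first $k-1$ blocks, reaching a type $S$. It evaluates the last block deterministically. After complementing if necessary, this block is $\exists\vec y.\,\varphi$, with atoms $t_i=\circ$.

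The machine tries each set $J$ of atoms such that $\varphi$ holds when exactly the atoms in $J$ are true. Let $S_J$ consist of all pairs that project into $S$ and give value $0$ to each $t_i$ with $i\in J$. Any type that witnesses $J$ is contained in $S_J$, and then $S_J$ is also a witness. So it suffices to test that $S_J$ projects onto $S$ and that each $t_i$ with $i\notin J$ has value $1$ somewhere on $S_J$. The total time is $2^{O(n)}$.

*Lower bound.* Apply Proposition 1 with $l=k-1$. By adding variables to the last block, we may assume that all arguments of functions belong to $\vec p$. Let $r$ be the largest arity. Quantify $a_1,\dots,a_r$ existentially, subject to $\mathrm{Ind}(\bullet;a_1,\dots,a_r)$. Let the function variables range over shares and let $\vec p$ range over $\{\circ,\bullet\}$. Translate an atom $p$ as $p=\bullet$, and an atom $f(p_1,\dots,p_s)$ as
$$f\sqcap(a_1\triangle p_1)\sqcap\dots\sqcap(a_s\triangle p_s)\ne\circ .$$
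The minterms are disjoint and nonempty. Thus every share represents a function and every function is represented. The resulting sentence is $\Sigma_k$ and has the same truth value as the original. ∎

## 4 Complexity of the combined structure $\mathcal C$

Our main result is the following.

**Theorem 2.** *Let $\tau$ be any mixed share. For both $\mathcal C$ and $\mathcal C_\tau$:*

1. *the existential theory is PSPACE-complete;*
2. *for each fixed $k\ge2$, the $\Sigma_k$-theory is $k$-EXPTIME-complete;*
3. *the first-order theory is TOWER-complete.*

These classes are closed under complement, so the same bounds hold for the $\Pi_k$-theories. In particular, entailment between existential formulae is 2-EXPTIME-complete.

The theorem carries over to the additive signature used by verification tools. There, $x\oplus y=z$ is the relation $x\sqcup y=z\wedge x\sqcap y=\circ$.

**Corollary 1.** *For every mixed $\tau$, the three statements of Theorem 2 hold for $\langle\mathbb T,\oplus,\circ,\bullet,\bowtie_\tau\rangle$.*

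*Proof.* The upper bounds follow from the definition of $\oplus$. Conversely, $y=\bar x$ iff $x\oplus y=\bullet$. Also, $q=x\sqcap y$ and $z=x\sqcup y$ hold together iff
$$\exists p,r.\ \ p\oplus q=x\ \wedge\ q\oplus r=y\ \wedge\ x\oplus r=z.$$
So the Boolean operators are total functions with existentially definable graphs. Variables for all subterms can therefore be added to the innermost block, whether it is existential or universal. ∎

Theorem 2 rests on three lemmas. From now on $\tau$ is a fixed mixed share.

**Lemma 1.** *Over $\mathcal C$:*

1. *a satisfiable quantifier-free formula of size $n$ has a solution of height $O(n)$, and satisfiability is in PSPACE;*
2. *for fixed $k$, $\Sigma_k$ sentences of size $n$ can be decided in time $\exp_k(O(n))$, and arbitrary sentences can be decided in time $\exp_{O(n)}(1)$.*

**Lemma 2.** *Solvability of a single equation over $\mathcal C_\tau$ is PSPACE-hard.*

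**Lemma 3.** *Fix an alternating Turing machine $M$. From an input $x$ and numbers $m,n\ge1$ one can compute, in time polynomial in $|x|+m+n$, a $\Sigma_{m+1}$ sentence over $\mathcal C_\tau$ with the following property. If $\exp_m(n)$ exceeds both $|x|$ and the space used by $M$ on $x$, then the sentence is true iff $M$ accepts $x$.*

**Proof of Theorem 2.** Every formula over $\mathcal C_\tau$ is a formula over $\mathcal C$. So Lemma 1 gives all upper bounds, and it is enough to prove hardness for $\mathcal C_\tau$. Lemma 2 gives (1). For (2), apply Lemma 3 with $m=k-1$ and $n$ polynomial in $|x|$, using the characterization of $k$-EXPTIME by alternating space. For (3), a problem in TOWER is decided in space below $\exp_m(n)$, where $m$ and $n$ are elementary functions of $|x|$. Lemma 3 then gives an elementary reduction. ∎

We prove Lemmas 1 and 2 in this section and Lemma 3 in §5.

### 4.1 Upper bounds

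Let $\varphi$ be quantifier-free and of size $n$. Write its atoms as $t\triangle t'=\circ$, and introduce a variable for every subterm. This gives a list $E_0$ of equations, of total size $O(n)$, over a variable set $X$. Each equation either applies one Boolean operator to variables, or has one of the forms
$$z=\sigma,\qquad z=x\bowtie\sigma .$$
An assignment to the variables of $\varphi$ extends uniquely to a solution of $E_0$.

The *status* of a share is the share itself if it is trivial, and $*$ otherwise. The statuses in a solution of $E_0$ determine the truth value of $\varphi$.

A *state* is a pair $q=(E,s)$. Here $s:X\to\{\circ,\bullet,*\}$, and $E$ arises from $E_0$ by replacing some equations $z=\sigma$ or $z=x\bowtie\sigma$ by $z=\sigma'$, with $\sigma'$ a subtree of $\sigma$. There are $2^{O(n)}$ states. An assignment *realizes* $q$ if it solves $E$ and has the statuses $s$.

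There is a *transition* $(E,s)\to((E^0,s_0),(E^1,s_1))$ when the following hold.

- For each $x$, we have $s(x)=s_0(x)$ if $s_0(x)=s_1(x)$, and $s(x)=*$ otherwise.
- $E^b$ is obtained from $E$ by replacing with $z=\sigma|_b$ each equation $z=\sigma$, and each equation $z=x\bowtie\sigma$ for which $s(x)=\bullet$. All other equations are kept.

**Lemma 4.** *An assignment $\alpha$ realizes $q$ iff there is a transition $q\to(q_0,q_1)$ such that $\alpha|_b$ realizes $q_b$ for both $b\in\{0,1\}$.*

*Proof.* The first condition computes the status of a share from the statuses of its two residuals. So in both directions $\alpha$ has the statuses $s$. Two shares are equal iff their residuals at $0$ and at $1$ are equal. By (T1) and the identity $\bullet\bowtie\sigma=\sigma$, an equation of $E$ holds under $\alpha$ iff its counterpart in $E^b$ holds under $\alpha|_b$ for both $b$. ∎

**Proof of Lemma 1.1.** Define the weight of a state by
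$$\|(E,s)\|=|s^{-1}(*)|+\sum_{(z=\sigma)\in E}h(\sigma)+\sum_{(z=x\bowtie\sigma)\in E}(h(\sigma)+1).$$
It is $O(n)$. In a transition, trivial statuses are inherited by both children, and every equation that changes loses weight. Hence $q\to(q_0,q_1)$ implies, for each $b$, that $q_b=q$ or $\|q_b\|<\|q\|$.

We show by induction on the weight that a realizable state $q$ has a realization of height at most $\|q\|$. Take a realization $\alpha$ of least height, and suppose this height is positive. By Lemma 4, the residuals $\alpha|_b$ realize the children $q_b$ of some transition. They have smaller height than $\alpha$, so $q_b\ne q$ by minimality. Thus $\|q_b\|<\|q\|$. By induction each $q_b$ has a realization of height less than $\|q\|$. By Lemma 4 these two combine into a realization of $q$ of height at most $\|q\|$.

A state has a realization of height at most $d$ iff it has one of height $0$, or $d>0$ and some transition leads to two states with realizations of height at most $d-1$. This recursion has depth $O(n)$ and uses polynomial space per call. We run it on each state $(E_0,s)$ for which $s$ makes $\varphi$ true. ∎

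**Proof of Lemma 1.2.** Consider finite full binary trees with leaf labels in $\{\circ,\bullet\}^r$. Each such tree *presents* a unique tuple in $\mathbb T^r$, whose residual at every leaf is the label of that leaf. We represent a relation by a nondeterministic tree automaton that accepts exactly the presentations of its tuples.

Use the states and transitions above, and accept a leaf in state $q$ if its label realizes $q$. By Lemma 4, the trees accepted from $q$ are the presentations of the realizations of $q$. Taking as initial states those $(E_0,s)$ that make $\varphi$ true, we obtain an automaton of size $2^{O(n)}$ for $E_0\wedge\varphi$.

To project $R(\vec x,\vec y)$ onto $\vec x$, keep the states and transitions. Accept a leaf labelled $\vec c$ in state $q$ iff some tree accepted from $q$ has $\vec x$-part $\vec c$ at all its leaves. This is correct because any presentation of $\vec a$ can be extended below its leaves to a presentation of $(\vec a,\vec a')$, for any $\vec a'$. The new condition is an emptiness test. So projecting a whole block takes time polynomial in the sizes of the automaton and the alphabet.

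Complementation is the bottom-up subset construction and costs one exponential. A $\Sigma_k$ sentence can be written as $\exists\vec x_1\neg\exists\vec x_2\cdots\neg\exists\vec x_k.\,\varphi$, with the subterm variables projected along with $\vec x_k$. It needs $k-1$ complementations and a final emptiness test. Both time bounds follow. ∎

### 4.2 Definability with one multiplier

All formulae in the rest of the paper are over $\mathcal C_\tau$. Call a formula *equational* if it is an existentially quantified conjunction of equations. An inclusion counts as an equation.

For terms $t$ and $u$, obtain $t^u$ from $t$ by replacing each variable $x$ by $x\sqcap u$, the constant $\bullet$ by $u$, and each complement $\bar s$ by $u\sqcap\bar s$. Obtain $\psi^u$ from a formula $\psi$ by doing this to all its terms, with bound variables renamed apart from those of $u$.

**Lemma 5.**

1. *If $\psi$ is equational, then $\psi^u(\vec a)$ holds iff $\psi(\vec a|_w)$ holds for every $w\in B(u)$.*
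2. *If $u=[w]$, then for every formula $\psi$, $\psi^u(\vec a)$ holds iff $\psi(\vec a|_w)$ holds.*

*Proof.* By induction on $t$, we have $t^u(\vec a)\sqsubseteq u$, and $t^u(\vec a)|_w=t(\vec a|_w)$ for each $w\in B(u)$. The multiplication step is (T3). This proves both statements for equations. For (1), witnesses at the different leaves of $u$ can be chosen independently. For (2), use induction on $\psi$ and the surjectivity of $a\mapsto a|_w$. ∎

The next lemma recovers the shape of the tree from $\bowtie_\tau$.

**Lemma 6.** *The following relations have equational definitions, and the first three are definable without quantifiers.*

1. $x\preceq y$: *$B(x)\subseteq B(y)$.*
2. $x\unlhd y$: *$x|_w$ is trivial for every leaf $w$ of $y$, black or white.*
3. $\mathrm{Mix}(y)$: *$y$ is mixed.*
4. $\mathrm{Split}(x,y)$: *$y|_w\in\{[0],[1]\}$ for every leaf $w$ of $x$, black or white.*

*Proof.* Let $h=h(\tau)\ge1$.

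(1) Use
$$x\sqsubseteq y\ \wedge\ x\bowtie\tau=x\sqcap(y\bowtie\tau).$$
This clearly holds if $B(x)\subseteq B(y)$. Conversely, suppose it holds and let $w\in B(x)$. Write $w=pv$ with $p\in B(y)$. Taking residuals at $w$ in the second equation gives $\tau=\tau|_v$. By (T2), $v=\epsilon$.

(2) Use $(x\sqcap y\preceq y)\wedge(x\sqcap\bar y\preceq\bar y)$. This is correct by (T3).

(3) Put
$$g(y)=\big((y\bowtie\tau)\sqcup(\bar y\bowtie\tau)\big)\triangle\tau .$$
If $y$ is trivial, then $g(y)=\circ$. Suppose $y$ is mixed, and let $v$ be any leaf of $y$. Then $g(y)|_v=\tau\triangle(\tau|_v)$. Since $v\ne\epsilon$, the share $\tau|_v$ has height less than $h$, so it is neither $\tau$ nor $\bar\tau$. Hence $g(y)|_v$ is mixed. It follows that every leaf of $g(y)$ strictly extends a leaf of $y$.

Thus the $h$-fold iterate $g^h(y)$ equals $\circ$ for trivial $y$, and has only leaves of depth greater than $h$ for mixed $y$. So we can define $\mathrm{Mix}(y)$ as $\tau\unlhd g^h(y)$.

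(4) Let $\mathrm{Half}(y)$ be
$$\exists u_1,\dots,u_h.\ \ \mathrm{Mix}(u_1)\wedge\bigwedge_{1\le i<h}\mathrm{Mix}^{u_i}(u_{i+1})\ \wedge\ u_h\preceq\tau\ \wedge\ \mathrm{Mix}(y)\ \wedge\ y\unlhd u_1 .$$
Suppose it holds. By Lemma 5 and (T4), each black leaf of $u_i$ is a proper prefix of a black leaf of $u_{i+1}$. The black leaves of $u_h$ have depth at most $h$, so those of $u_1$ have depth at most $1$. As $u_1$ is mixed, it is $[0]$ or $[1]$. The last two conjuncts then force $y\in\{[0],[1]\}$.

Conversely, $\tau$ has two sibling leaves at depth $h$, and one of them, say $p_1\cdots p_h$, is black. The shares $u_i=[p_1\cdots p_i]$ witness both $\mathrm{Half}([0])$ and $\mathrm{Half}([1])$.

Finally, define $\mathrm{Split}(x,y)$ as $\mathrm{Half}^x(y)\wedge\mathrm{Half}^{\bar x}(y)$. ∎

*Example 1.* Let $\tau=[0]$. Then $g(\circ)=g(\bullet)=\circ$, while $g([0])=[01]\sqcup[10]$, whose four leaves all have depth $2$. So $\tau\unlhd g(y)$ fails for the trivial shares and holds for $y=[0]$.

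We record a consequence of (4).

**(S)** If $y_0=\bullet$ and $\mathrm{Split}(y_{i-1},y_i)$ holds for $i=1,\dots,d$, then for each $i\le d$ all leaves of $y_i$ have depth $i$, and the minterms of $y_1,\dots,y_i$ are exactly the cylinders of depth $i$. Such a chain exists, and any chain can be prolonged.

**Proof of Lemma 2.** Take a quantified Boolean formula $\forall p_1\exists q_1\cdots\forall p_d\exists q_d.\ \beta(\vec p,\vec q)$. With $y_0=\bullet$, consider
$$\exists\vec y,\vec z.\ \ \bigwedge_{i=1}^d\big(\mathrm{Split}(y_{i-1},y_i)\wedge z_i\unlhd y_i\big)\ \wedge\ \beta(\vec y,\vec z)=\bullet ,$$
where $\beta$ is read as a Boolean term. By (S), the condition $z_i\unlhd y_i$ says that $z_i$ is a Boolean function of $y_1,\dots,y_i$. All minterms of $\vec y$ are nonempty. So the last equation says that these are Skolem functions making $\beta$ true. The sentence is therefore true iff the quantified Boolean formula is.

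The sentence is equational, and equations $t_i=t_i'$ can be merged into the single equation $\bigsqcup_i(t_i\triangle t_i')=\circ$. ∎

We also need to say that a property holds at some node. The $\Pi_1$ formula
$$\mathrm{One}(u):=u\ne\circ\ \wedge\ \forall v.\ (v\preceq u\to v=\circ\vee v=u)$$
defines the cylinders. Using it inside an existential formula would cost a quantifier block. The next lemma avoids that cost.

**Lemma 7.** *Let $j\ge1$. From a $\Sigma_j$ formula $\psi(\vec x)$ one can compute in polynomial time a $\Sigma_j$ formula $\Diamond\psi$ that holds of $\vec a$ iff $\psi(\vec a|_w)$ holds for some word $w$.*

*Proof.* For $j\ge2$, take $\exists u.\ \mathrm{One}(u)\wedge\psi^u$ and apply Lemma 5.2.

For $j=1$, we first make $\psi$ equational. Write its atoms as $t_i=\circ$. For each atom introduce existential variables $b_i,y_i$ with the constraints
$$b_i\preceq\bullet,\qquad t_i\sqcap b_i=\circ,\qquad y_i\sqsubseteq t_i\sqcup b_i,\qquad\mathrm{Mix}(y_i).$$
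The first constraint makes $b_i$ trivial. Every nonempty share contains a mixed one, so a suitable $y_i$ exists iff $t_i\sqcup b_i\ne\circ$. Hence the constraints are solvable, and they force $b_i=\bullet$ exactly when $t_i=\circ$. The matrix of $\psi$ now becomes one Boolean equation in the $b_i$.

Let $\psi_0$ be the resulting equational formula, and take $\exists u.\ u\ne\circ\wedge\psi_0^u$. If this holds, then by Lemma 5.1 any $w\in B(u)$ satisfies $\psi(\vec a|_w)$. Conversely, given such a $w$, choose $u=[w]$. ∎

## 5 The cost of each further alternation

This section proves Lemma 3. We turn the machine into a game on rows of tiles and encode rows of width $\exp_m(n)$ by shares.

### 5.1 Tiling games

A *row system* consists of a finite set $\Gamma$ of tiles and relations $H,W\subseteq\Gamma^2$. A *row of width $N$* is a word $r(0)\cdots r(N-1)$ over $\Gamma$ with $(r(i),r(i+1))\in H$ for $i<N-1$ and $(r(N-1),r(0))\in W$. For $V\subseteq\Gamma^2$, write $r\,V\,r'$ if $(r(i),r'(i))\in V$ for all $i$.

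A *game* is a row system together with $I,F\subseteq\Gamma$ and $V_0,V_1\subseteq\Gamma^2$. The *winning* rows of width $N$ form the least set of rows such that:

- every row in $F^N$ is winning;
- a row $r$ is winning if $r\,V_0\,r_0$ and $r\,V_1\,r_1$ for some winning rows $r_0,r_1$.

The game is *solvable at width $N$* if some row in $I^N$ is winning. The next lemma is a variant of the standard reduction [3].

**Lemma 8.** *Fix an alternating machine $M$. From $x$ one can compute in polynomial time a game with the following property. Whenever $N$ exceeds $|x|$ and the space used by $M$ on $x$, the game is solvable at width $N$ iff $M$ accepts $x$.*

*Proof.* We may assume that $M$ has one tape and two moves from each nonhalting configuration. Write configurations as words of length $N$. Call a triple $(C,C_0,C_1)$ *legal* in the following three cases:

- $C$ is universal and $C_0,C_1$ are its two successors;
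- $C$ is existential and $C_0=C_1$ is one of its successors;
- $C$ is accepting and $C_0=C_1=C$.

When the three words are read in parallel, the legal triples form a regular language. Take three disjoint finite automata. The first accepts all legal triples, the second those with $C$ accepting, and the third those with $C$ initial on $x$. They are independent of $N$ and have size $O(|x|+1)$.

The tiles are the transitions of these automata. The relation $H$ joins consecutive transitions. The relation $W$ joins a transition into a final state to a transition out of an initial state. Rows are thus accepting runs. Let $F$ and $I$ be the transitions of the second and third automaton, respectively. Let $V_b$ relate $\gamma$ to $\gamma'$ when the $C_b$-letter of $\gamma$ is the $C$-letter of $\gamma'$.

By induction on the definition of winning, the configuration $C$ of a winning row leads to acceptance. Conversely, induction on an accepting computation tree gives a winning row for each of its configurations. For the initial configuration this row can be taken in the third automaton. ∎

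We also use the *counter* row system. Its tiles are pairs $(b,\kappa)\in\{0,1\}^2$ of a bit and a carry. For a pair of tiles $(b,\kappa),(b',\kappa')$, the relation $H$ requires $\kappa'=b\wedge\kappa$, and $W$ requires $\kappa'=1$.

A counter row of width $N$ is determined by its bits, and hence by its *value* $\sum_i b_i2^i<2^N$. Let $\mathrm{Inc}$ require $b'=b+\kappa \bmod 2$. Then $r\ \mathrm{Inc}\ r'$ iff the value of $r'$ is the value of $r$ plus one, modulo $2^N$. Let $Z$ be the set of counter tiles with bit $0$.

### 5.2 Encoding the game

Fix a game and $m,n\ge1$, and put $N_j=\exp_j(n)$. A *level-$j$ row* is a row of width $N_j$. It belongs to the counter system if $j<m$, and to the game if $j=m$.

The encoding uses a tuple $\vec x$ of shares, consisting of:

- address shares $a_1,\dots,a_n$;
- shares $e_2,\dots,e_m$, to which we add the convention $e_1=\bullet$;
- a share $\ell_{j,\gamma}$ for each level $j$ and each tile $\gamma$ of that level;
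- a share $f$, whose black leaves will hold the rows of the game.

A *1-cell* of a share $u$ is a nonempty $c\sqsubseteq u$ that is contained in, or disjoint from, each $a_i$ and each $\ell_{1,\gamma}$. Its *index* is the sum of the numbers $2^{i-1}$ with $c\sqsubseteq a_i$.

For $j\ge2$, a *$j$-cell* of $u$ is a cylinder $[w]$ with $w\in B(e_j\sqcap u)$. For every $j\ge1$, the union of the $j$-cells of $u$ is $e_j\sqcap u$. A $j$-cell $c$ *carries* $\gamma$ if $c\sqsubseteq\ell_{j,\gamma}$.

**Definition 1.** A cylinder $u$ is a *$j$-code* of a level-$j$ row $r$ if the following hold.

- **(C1)** If $j\ge2$, every $j$-cell of $u$ is a $(j-1)$-code of a counter row. The value of that row is the *index* of the cell.
- **(C2)** Every number below $N_j$ is the index of some $j$-cell of $u$.
- **(C3)** Every $j$-cell of $u$ with index $i$ carries $r(i)$ and no other tile.

Cells may occur in any order, and indices may repeat. A code determines its row. By (T3), coding is *local*: $[w]$ codes $r$ with respect to $\vec x$ iff $\bullet$ codes $r$ with respect to $\vec x|_w$.

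Every level-$j$ row is coded by $\bullet$ for a suitable $\vec x$. For $j=1$, give the cylinders of depth $n$ distinct indices and the appropriate tiles. For $j\ge2$, use (T5) to choose $e_j$ with black leaves $1^i0$ for $i<N_j$. Below the leaf $1^i0$ place a $(j-1)$-code of the number $i$, and let this cell carry exactly $r(i)$.

**Lemma 9.** *For $1\le j\le m$ and each relation $V$ on level-$j$ tiles, there are $\Pi_j$ formulae $\mathrm{Code}_j(u)$ and $\mathrm{Rel}_j^V(u,v)$, with parameters $\vec x$, such that:*

1. *a cylinder $u$ satisfies $\mathrm{Code}_j(u)$ iff it is a $j$-code;*
2. *if $u,v$ are $j$-codes of $r,r'$, then $\mathrm{Rel}_j^V(u,v)$ holds iff $r\,V\,r'$.*

*They can be computed in time polynomial in $m$, $n$ and the size of the game.*

**Proof of Lemma 3.** Take the game of Lemma 8. Let $Y$ be the set of the eight minterms of variables $y_1,y_2,y_3$. Define
$$
\begin{aligned}
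\theta(\vec x):=\ &\forall y_1,y_2,y_3.\ \ \mathrm{Split}(\bullet,y_1)\wedge\mathrm{Split}(y_1,y_2)\wedge\mathrm{Split}(y_2,y_3)\wedge y_1\preceq f\ \to\\
&\quad\mathrm{Code}_m(y_1)\wedge\Big(\mathrm{Rel}_m^{F\times F}(y_1,y_1)\ \vee\bigwedge_{b\in\{0,1\}}\ \bigvee_{v\in Y}\big(v\preceq f\wedge\mathrm{Rel}_m^{V_b}(y_1,v)\big)\Big).
\end{aligned}
$$
By (S), $y_1$ ranges over the black leaves of $f$ at depth $1$, and $Y$ lists the cylinders of depth $3$. The premise is existential and the conclusion is $\Pi_m$, so $\theta$ is $\Pi_m$. By Lemma 7, the sentence
$$\Phi:=\exists\vec x,u.\ \ f\ne\bullet\ \wedge\ \mathrm{One}(u)\ \wedge\ u\preceq f\ \wedge\ \mathrm{Rel}_m^{I\times I}(u,u)\ \wedge\ \neg\Diamond\neg\theta$$
is $\Sigma_{m+1}$. Its last conjunct says that $\theta(\vec x|_w)$ holds for every word $w$. We show that $\Phi$ is true iff the game is solvable at width $N_m$.

Suppose $\Phi$ is true. Since $f\ne\bullet$, each black leaf of $f$ has the form $wc$, where $c\in\{0,1\}$ and $f|_w$ is mixed. Apply $\theta(\vec x|_w)$ with $y_1=[c]$. By locality, $[wc]$ is an $m$-code. So every black leaf $p$ of $f$ codes a row $r_p$.

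The rest of $\theta(\vec x|_w)$, together with (T4) and locality, gives two possibilities. Either $r_{wc}\in F^{N_m}$, or for each $b$ there is a black leaf $ws$ of $f$ with $|s|=3$ and $r_{wc}\,V_b\,r_{ws}$. These leaves are deeper than $wc$, and $f$ has finite height. By downward induction on depth, every $r_p$ is winning. The row coded by $u$ lies in $I^{N_m}$, so the game is solvable.

Conversely, suppose the game is solvable. Then there are a finite full binary tree and rows $r_d$ at its nodes $d$ such that:

- $r_\epsilon\in I^{N_m}$;
- $r_d\in F^{N_m}$ at each leaf $d$;
- $r_d\,V_b\,r_{db}$ at each inner node $d$, for both $b$.

For $d=d_1\cdots d_l$ put $p_d=1d_11d_2\cdots1d_l$. Each word $p_d0$ has odd length, ends in $0$, and has $1$ at all earlier odd positions. So these words are prefix-incomparable and no two are siblings. By (T5) they are the black leaves of a share $f\ne\bullet$. Place an $m$-code of $r_d$ below $p_d0$, and let $u=[0]$.

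If the premise of $\theta(\vec x|_w)$ holds, then by (T4) we have $w=p_d$ for some $d$, and $y_1=[0]$. If $d$ is a leaf, the first disjunct of the conclusion holds. Otherwise $p_{db}0=p_d1b0$, so $v=[1b0]$ satisfies the second disjunct for $b$. Thus $\Phi$ is true.

The sentence has the required size by Lemmas 7 and 9, and Lemma 8 completes the proof. ∎

### 5.3 Defining the codes

**Proof of Lemma 9.** We use induction on $j$.

*Cells and indices.* Let $\mathrm{Cell}_j(c,u)$ say that $c$ is a $j$-cell of $u$. For $j=1$ this is quantifier-free. For $j\ge2$ use $\mathrm{One}(c)\wedge c\preceq e_j\sqcap u$.

For $j$-cells that have indices, we need three formulae:

- $\mathrm{Eq}_j(c,d)$, saying that the indices are equal;
- $\mathrm{Suc}_j(c,d)$, saying that the index of $d$ is that of $c$ plus one, modulo $N_j$;
- $\mathrm{Zero}_j(c)$, saying that the index is zero.

For $j=1$ these are polynomial-size Boolean combinations of the atoms $c\sqsubseteq a_i$ and $d\sqsubseteq a_i$. For $j\ge2$ take, respectively,
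$$\mathrm{Rel}_{j-1}^{=}(c,d),\qquad\mathrm{Rel}_{j-1}^{\mathrm{Inc}}(c,d),\qquad\mathrm{Rel}_{j-1}^{Z\times Z}(c,c).$$
In all cases $\mathrm{Cell}_j$, $\mathrm{Eq}_j$, $\mathrm{Suc}_j$ and $\mathrm{Zero}_j$ are $\Pi_{j-1}$.

*Comparing rows.* Write $V_{(j)}(c,d)$ for the quantifier-free formula $\bigvee_{(\gamma,\gamma')\in V}(c\sqsubseteq\ell_{j,\gamma}\wedge d\sqsubseteq\ell_{j,\gamma'})$. Put
$$\mathrm{Rel}_j^V(u,v):=\forall c,d.\ \ \mathrm{Cell}_j(c,u)\wedge\mathrm{Cell}_j(d,v)\wedge\mathrm{Eq}_j(c,d)\to V_{(j)}(c,d).$$
This is $\Pi_j$. Whenever $u$ and $v$ satisfy (C1), it says that cells with equal indices carry $V$-related tiles. With (C2) and (C3), this proves statement 2.

*Recognizing codes.* Let $\mathrm{Code}_j(u)$ be the conjunction of the following formulae, where $H$ and $W$ belong to the row system of level $j$.

(i) If $j\ge2$: $\ \forall c.\ \mathrm{Cell}_j(c,u)\to\mathrm{Code}_{j-1}(c)$.

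(ii) A $\Pi_j$ formula $\mathrm{Full}_j(u)$, constructed below, which expresses (C2) whenever (C1) holds.

(iii) $\mathrm{Rel}_j^{=}(u,u)\ \wedge\ \forall c.\ \big(\mathrm{Cell}_j(c,u)\to c\text{ carries exactly one tile}\big)$.

(iv) The formula
$$
\begin{aligned}
\forall c,d.\ \ &\mathrm{Cell}_j(c,u)\wedge\mathrm{Cell}_j(d,u)\wedge\mathrm{Suc}_j(c,d)\ \to\\
&\big(\mathrm{Zero}_j(d)\wedge W_{(j)}(c,d)\big)\vee\big(\neg\mathrm{Zero}_j(d)\wedge H_{(j)}(c,d)\big).
\end{aligned}
$$

Formula (i) expresses (C1). Given (i) and (ii), formula (iii) says that (C3) holds for some word $r$, and (iv) says that this word is a row. Formulae (i), (iii) and (iv) are built by universally quantifying Boolean combinations of $\Pi_{j-1}$ formulae, so they are $\Pi_j$.

*All indices occur.* Let $\mathrm{Full}_1(u)$ be $\mathrm{Ind}(u;a_1,\dots,a_n)$. This is correct because every nonempty share contains a 1-cell.

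For $j\ge2$, saying directly that every cell has a successor would cost an extra block. Instead we say that no number can differ from all the indices. Put $u'=e_j\sqcap u$ and $D=\{(\gamma,\gamma'):\gamma\in Z,\ \gamma'\notin Z\}$. Define
$$
\begin{aligned}
\mathrm{Miss}(z):=\ &\exists c.\ \ c\ne\circ\ \wedge\ c\preceq u'\ \wedge\ c\sqcap e_{j-1}\sqcap z=\circ,\\
\mathrm{Clash}(z):=\ &\exists d,d'.\ \ \mathrm{Cell}_{j-1}(d,u')\wedge\mathrm{Cell}_{j-1}(d',u')\wedge d\sqcap z\ne\circ\wedge d'\sqcap z\ne\circ\\
&\qquad\quad\wedge\ \mathrm{Eq}_{j-1}(d,d')\wedge D_{(j-1)}(d,d'),\\
\mathrm{Full}_j(u):=\ &\forall z.\ \ \mathrm{Miss}(z)\vee\mathrm{Clash}(z).
\end{aligned}
$$
Both $\mathrm{Miss}$ and $\mathrm{Clash}$ are $\Sigma_{j-1}$, so $\mathrm{Full}_j$ is $\Pi_j$.

Assume (C1). A *subcell* is a $(j-1)$-cell of a $j$-cell of $u$. Say that $z$ *picks* $(i,b)$ if it meets a subcell with index $i$ and bit $b$. Then $\mathrm{Miss}(z)$ says that some $j$-cell of $u$ has no subcell that meets $z$.

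Moreover, $\mathrm{Clash}(z)$ says that $z$ picks both $(i,0)$ and $(i,1)$ for some $i$. For $j\ge3$ this holds because, by (T3), the subcells are exactly the $(j-1)$-cells of $u'$. For $j=2$, every subcell is a 1-cell of $u'$. Conversely, intersecting a 1-cell of $u'$ that meets $z$ with a suitable 2-cell gives a subcell that still meets $z$ and has the same index and tile.

Suppose some number $y<N_j$ is not the index of any $j$-cell of $u$. In each of the finitely many $j$-cells, choose a subcell whose bit differs from the corresponding binary digit of $y$. Let $z$ be the union of the chosen subcells. Then $\mathrm{Miss}(z)$ fails. Overlapping subcells have the same index and tile, so every picked pair disagrees with $y$. Hence $\mathrm{Clash}(z)$ fails too.

Conversely, suppose both formulae fail for some $z$. Since there is no clash, there is a number $y<N_j$ whose digit $i$ is $1-b$ whenever $(i,b)$ is picked. Every $j$-cell has a subcell that meets $z$, so its index differs from $y$. Thus $\mathrm{Full}_j(u)$ is equivalent to (C2).

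*Size.* The formula $\mathrm{Rel}_j^V$ contains one copy of $\mathrm{Rel}_{j-1}^{=}$. The formula $\mathrm{Code}_j$ contains one copy of $\mathrm{Code}_{j-1}$ and boundedly many $\mathrm{Rel}$ formulae. All remaining parts have polynomial size, so the whole construction takes polynomial time. ∎

## 6 Future work and conclusion

We have determined the complexity of each alternation fragment of $\mathcal A$ and $\mathcal C$. Multiplying by $\circ$ or $\bullet$ adds nothing to the Boolean algebra, whose fragments climb the weak exponential hierarchy. Multiplying by any one other share yields the full complexity of $\mathcal C$: PSPACE for one quantifier block, $k$-EXPTIME for $k\ge2$ blocks, and TOWER overall.

Our upper bounds concern multiplication by constants on the right, and they do not cover left multiplication or products of variables. It would be useful to know which syntactic restrictions on entailments avoid the 2-EXPTIME lower bound. A further question is whether the linear height bound of Lemma 1 leads to an effective solver based on quantified Boolean formulae.
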